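# A criterion for almost global synchronization of identical Goodwin's oscillators under weak mean-field coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity-based criteria synchronize Goodwin's oscillators through strong diffusive coupling. In the circadian model of Gonze et al. the cells interact differently: they all receive one signal, determined by the population average of a neurotransmitter. Proskurnikov and Cao left synchronization under such mean-field coupling as an open problem.

We give a criterion for identical cells and weak coupling. Let the isolated cell have an exponentially stable limit cycle whose phase interaction function $H$ satisfies $H'(0)>\max(H+H'')-\min(H+H'')$. Then every compact subset of the cycle's basin admits a bound on the gain, *independent of the number of cells*, below which almost every solution starting in this set converges exponentially to a common periodic rhythm. No symmetry of $H$ is needed, and for the averaged phase model the constant in the criterion is optimal. Every exponentially stable cycle of the classical Goodwin model (linear kinetics, repression with negative slope) satisfies the criterion if the transmitter is produced by a linear cascade of suitable length. For nonlinear kinetics the same holds under a nondegeneracy condition. For the three-stage Hill model with equal rates and a fast one-step transmitter, we verify the criterion near the onset of oscillations, and for steep repression with the threshold at half the maximal level.

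## I. Introduction

Circadian, hormonal and metabolic rhythms are often modeled by a chain of reactions whose end product represses the first reaction. This model is known as Goodwin's oscillator [1]. In a tissue, thousands of such clocks keep a common phase. One would like to know which interactions force them to do so when their initial phases are arbitrary.

Control theory has mainly addressed this question for strong diffusive coupling. Hamadeh et al. [2] used incremental passivity, and Proskurnikov and Cao [3] considered nonlinear kinetics and saturated inputs. The circadian models [4], [5], however, employ a *mean field*. Every cell receives the same nonnegative input, which does not vanish at synchrony. Synchronization under this coupling is posed as an open problem in [3]. Contraction arguments [6] cover common inputs that make each cell forget its initial state, but a self-sustained cell is not contracting under a weak input. The stability results [7], [8] are local, and [8] explicitly leaves the global picture open.

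Under weak coupling one can average the network to a system of phase oscillators with an interaction function $H$ [9]. Its global behavior is understood when $H$ is a shifted sine [10], thanks to a Möbius symmetry [11]. For odd $H$ the system is a gradient flow, and Polyanskiy, Rigollet and Yao [12] obtained a criterion of almost global synchronization valid for all population sizes. The function $H$ of a biochemical oscillator is in general neither sinusoidal nor odd. Such networks can have stable clusters and attracting heteroclinic cycles [13], so an analysis of equilibria does not suffice. For a given population size, one can search numerically for a Lyapunov density [14]. We know of no earlier analytic criterion that covers non-odd, non-sinusoidal smooth interactions for all sizes.

The contribution of this paper is threefold. First, we prove such a criterion for identical phase oscillators, with an optimal constant (Theorem 1). Second, we prove that it guarantees almost global synchronization of the *original* network, for all gains below a bound that does not depend on the number of cells (Theorem 2). Third, we verify it for Goodwin's oscillators with suitably long transmitter cascades, and in two parameter regimes with a one-step transmitter (Theorems 3 and 4).

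The proof shows that the flow expands a certain measure, whose mass is concentrated near synchrony up to logarithmic factors. Volume expansion was used for pulse-coupled oscillators by Mirollo and Strogatz [15]. Densities as certificates of almost global convergence are due to Rantzer [16], and were applied to Kuramoto models in [14], [17]. Our density is chosen to respect the symmetry of [11]. The estimate in Lemma 1 is related to cross-ratio distortion bounds in one-dimensional dynamics and to an integration by parts in [12]. The condition of [12] admits sharply peaked odd functions that ours excludes.

Our results are confined to identical cells, all-to-all interaction and small gains. We have not checked the criterion for the particular parameter values of [4].

## II. A class of weakly coupled oscillators and its synchronization margin

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a function $\psi$ on $\mathbb T$, we write $\langle\psi\rangle$ for its mean and $\hat\psi_k$ for its Fourier coefficients, and put
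$$[\psi]=\max(\psi+\psi'')-\min(\psi+\psi'').$$
This seminorm vanishes on constants and on first harmonics. "Smooth" means $C^\infty$, and "almost every" refers to Lebesgue measure. Derivatives of norms are understood in the Dini sense.

### A. The cells and the protocol

Consider $N\ge2$ identical cells
$$\dot x^j=f(x^j)+bu^j,\qquad y^j=g(x^j)\in\mathbb R,\tag{1}$$
where $b\in\mathbb R^d$, and $f,g$ are smooth on an open subset of $\mathbb R^d$. They are coupled by
$$u^j=g_0\big(c(\bar y-\kappa y^j)\big),\qquad \bar y=\frac1N\sum_{k=1}^Ny^k.\tag{2}$$
Here $c>0$ is the gain, $\kappa\in\{0,1\}$, and $g_0$ is smooth near zero with $g_0'(0)>0$.

The case $\kappa=0$ is the mean-field coupling. In [4], $g_0$ is a Michaelis–Menten function. The case $\kappa=1$ has the form of the saturated diffusive protocol of [3] on a complete graph. Absorbing $bg_0(0)$ into $f$ and rescaling $c$, we assume that $g_0(0)=0$ and $g_0'(0)=1$.

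**Assumption 1.** The free cell $\dot x=f(x)$ has a limit cycle of period $2\pi/\omega$ whose nontrivial Floquet multipliers lie inside the unit circle.

The basin of the cycle carries a smooth asymptotic phase $\vartheta$ with $\nabla\vartheta\cdot f=\omega$ [18]. Let $\chi(\theta)$ be the point of the cycle with phase $\theta$. The phase response, the output waveform and the *interaction function* are
$$Z(\theta)=\nabla\vartheta(\chi(\theta))\cdot b,\qquad Y(\theta)=g(\chi(\theta)),\qquad H(\theta)=\langle Z(\cdot)\,Y(\cdot+\theta)\rangle.\tag{3}$$

**Definition 1.** The *synchronization margin* is $\mu=H'(0)-[H]$.

The margin is computed from a single uncoupled cell. Up to a time scaling and a frequency shift, formal averaging of (1), (2) gives
$$\dot\theta_j=\omega+\frac1N\sum_{k=1}^NH(\theta_k-\theta_j).\tag{4}$$

### B. A criterion for phase oscillators

For distinct $\theta,\theta'\in\mathbb T$, define the symmetric expression
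$$B_\psi(\theta,\theta')=\frac{\psi'(\theta)+\psi'(\theta')}2-\frac{\psi(\theta')-\psi(\theta)}2\cot\frac{\theta'-\theta}2.$$

**Lemma 1.** Let $\theta_1,\dots,\theta_N$ be distinct and cyclically ordered, and let $\theta_{N+1}=\theta_1$. For $\psi\in C^2(\mathbb T)$,
$$\sum_{j=1}^N|B_\psi(\theta_j,\theta_{j+1})|\le[\psi].\tag{5}$$
If $\psi$ is smooth, then $|\nabla B_\psi(\theta,\theta')|\le C_\psi\operatorname{dist}(\theta,\theta')$.

*Proof.* Let the shorter arc between $\theta$ and $\theta'$ have midpoint $\theta_*$ and length $2\delta\le\pi$. Since $(\psi'\sin s-\psi\cos s)'=(\psi+\psi'')\sin s$, we have
$$B_\psi(\theta,\theta')=\frac1{2\sin\delta}\int_{-\delta}^{\delta}(\psi+\psi'')(\theta_*+s)\sin s\,ds.\tag{6}$$
Pairing $s$ with $-s$ gives
$$|B_\psi|\le\tfrac12\tan(\delta/2)\,[\psi]\le(\delta/\pi)[\psi].$$
The distances between neighbors add up to at most $2\pi$, which proves (5).

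For smooth $\psi$, the right-hand side of (6) is smooth in $(\theta_*,\delta)$ for $|\delta|<\pi$, is even in $\delta$, and vanishes at $\delta=0$. Its gradient is therefore $O(\delta)$. ∎

Consider now a system in which all phases are moved by one vector field, depending on their configuration $\Theta=(\theta_1,\dots,\theta_N)$:
$$\dot\theta_j=F(\theta_j;\Theta),\qquad F=F(s;\Theta)\in C^1(\mathbb T\times\mathbb T^N).\tag{7}$$
Distinct phases solve the same scalar equation, so they never collide and their cyclic order is preserved. Numbering them in this order, put
$$D(\Theta)=\sum_j\frac{\partial F}{\partial\theta_j}(s;\Theta)\Big|_{s=\theta_j}+\sum_jB_{F(\cdot;\Theta)}(\theta_j,\theta_{j+1}).\tag{8}$$

**Lemma 2.** Suppose there are $\gamma>0$ and $C$ such that $\int_0^tD\,dt\ge\gamma t-C$ for all $t\ge0$, along all solutions of (7) with distinct phases. Then almost every solution satisfies $\max_{j,k}\operatorname{dist}(\theta_j,\theta_k)=O(e^{-\gamma't})$ for every $\gamma'<\gamma$.

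*Proof.* Fix a cyclic order and $\gamma'\in(0,\gamma)$. Let $\Delta_j\in(0,2\pi)$ be the gap from $\theta_j$ to $\theta_{j+1}$, so that $\sum_j\Delta_j=2\pi$. Introduce the measure $\mathfrak m=\rho\,d\Theta$ with density
$$\rho(\Theta)=\prod_{j=1}^N\frac1{\sin(\Delta_j/2)}\ge1.$$
Write $\psi=F(\cdot;\Theta)$. The divergence of (7) equals the first sum in (8) plus $\sum_j\psi'(\theta_j)$, while
$$\frac d{dt}\log\rho=-\sum_j\frac{\psi(\theta_{j+1})-\psi(\theta_j)}2\cot\frac{\Delta_j}2.$$
These two quantities add up to $D$. By Liouville's formula, the flow $\phi_t$ satisfies
$$\mathfrak m(\phi_tA)\ge e^{\gamma t-C}\,\mathfrak m(A)\tag{9}$$
for every measurable set $A$.

Fix $\varepsilon>0$. For an integer $l\ge1$, let $A_l$ consist of the initial points whose gaps are all at least $\varepsilon$ at time $0$, and all at most $2\pi-e^{-\gamma'l}$ at time $l$. With $L=\max|\partial_sF|$ we have $|\dot\Delta_j|\le L\Delta_j$. Hence all gaps in $\phi_lA_l$ are at least $\varepsilon e^{-Ll}$.

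In $\phi_lA_l$ the largest gap lies between $2\pi/N$ and $2\pi-e^{-\gamma'l}$, so its factor in $\rho$ is at most $C_Ne^{\gamma'l}$. Every other gap is at most $\pi$, and its factor is at most $\pi/\Delta_j$. Take these $N-1$ gaps and one phase as coordinates, and sum over the position of the largest gap. This gives
$$\mathfrak m(\phi_lA_l)\le C_{N,\varepsilon}(1+l)^{N-1}e^{\gamma'l}.$$

By (9) and $\rho\ge1$, the Lebesgue measures of the sets $A_l$ are summable. Apply the Borel–Cantelli lemma and let $\varepsilon\to0$. For almost every solution and all large $l$, the phases at time $l$ lie in an arc of length $e^{-\gamma'l}$. During a unit of time this length grows by a factor of at most $e^L$. ∎

**Theorem 1.** Let $H\in C^2(\mathbb T)$ and $\mu=H'(0)-[H]>0$. Then, for every $N$, almost every solution of (4) synchronizes, and the phase differences are $O(e^{-\gamma t})$ for every $\gamma<\mu$.

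The constant is optimal. For every $\varepsilon\in(0,1)$ there is a smooth $H$ with $H'(0)>(1-\varepsilon)[H]$ such that, for every even $N$, an open set of solutions fails to synchronize.

*Proof.* Take $F(s;\Theta)=\omega+N^{-1}\sum_kH(\theta_k-s)$. The first sum in (8) equals $H'(0)$, and $[F(\cdot;\Theta)]\le[H]$. By Lemma 1, $D\ge\mu$, and Lemma 2 applies.

For optimality, take a smooth odd $\pi$-periodic function $R$ with $|R|\le1$, close in $L^1$ to $-\operatorname{sign}\sin2\theta$. Let $\psi$ be the $\pi$-periodic solution of $\psi+\psi''=R$. Then $[\psi]\le2$. By (6), the number $q=\psi'(0)=\psi'(\pi)=B_\psi(0,\pi)$ is close to $1$.

Put $H=\psi+q_1\sin\theta$ with $q_1$ slightly less than $q$. Then $[H]\le2$, the slope $H'(0)$ is close to $2$, and $H'(\pi)>0$. The linearization of (4) at two equal antipodal clusters is minus a graph Laplacian with positive weights $H'(0)/N$ and $H'(\pi)/N$. This state is therefore asymptotically stable modulo rotation. ∎

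## III. Synchronization of mean-field coupled cells

Averaging is accurate only over finite times, so Theorem 1 does not by itself transfer to the network (1), (2). We shall apply Lemma 2 to the exact dynamics on an invariant torus instead. The initial states are taken from a set $K$ of the following kind.

**Assumption 2.** The set $K$ is compact, and at least one of the following holds.

- (a) $K$ lies in the basin of the cycle.
- (b) Every solution of the free cell starting in $K$ tends either to the cycle or to an equilibrium $x^*$. This equilibrium is hyperbolic and unstable, and its unstable manifold, with $x^*$ removed, lies in the basin.

Case (b) allows $K$ to contain the unstable equilibrium of a Goodwin oscillator and parts of its stable manifold.

**Theorem 2.** Let Assumptions 1 and 2 hold. There is $c_0>0$, independent of $N$, with the following properties. For $0<c<c_0$ the network (1), (2) has a synchronous periodic solution $x^j=\chi_c(t)$, which does not depend on $N$ and whose orbit is $O(c)$-close to the cycle. Moreover:

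1. If $\mu>0$, then for every $N$ and almost every initial condition in $K^N$ there is $t_*$ such that
$$\max_j|x^j(t)-\chi_c(t+t_*)|=O(e^{-c\mu t/2}).\tag{10}$$
2. If $H'(0)<0$, the synchronous solution is unstable for every $N\ge2$.

The constant in (10) depends on the solution. In the rest of this section, $C$ and the smallness conditions on $c$ never depend on $N$.

Near the cycle choose coordinates $(\theta,r)\in\mathbb T\times\mathbb R^{d-1}$ with $\theta=\vartheta(x)$, in which the free cell reads $\dot\theta=\omega$, $\dot r=R(\theta,r)$, with $R(\theta,0)=0$. After a periodic linear change of $r$, given by the periodic Lyapunov equation, there is $\lambda>0$ such that
$$z^\top\partial_rR\,z\le-3\lambda|z|^2\quad\text{for all }z\tag{11}$$
in every sufficiently thin tube $\mathcal T=\{|r|\le r_0\}$. In $\mathcal T^N$ the network takes the form
$$\dot\theta_j=\omega+cP(\theta_j,r_j,\bar y,c),\qquad \dot r_j=R(\theta_j,r_j)+cQ(\theta_j,r_j,\bar y,c).\tag{12}$$
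Here $P,Q$ are smooth, and $P(\theta,0,\bar y,0)=Z(\theta)(\bar y-\kappa Y(\theta))$. By (11), $\mathcal T^N$ is forward invariant for small $c$.

We measure vectors by the maximum of the norms of their cell components, and derivatives by the induced multilinear norms. Since $\bar y$ is an average, the derivatives of the right-hand sides of (12) of any fixed order are then bounded independently of $N$.

**Lemma 3.** If $r_0$, and then $c$, are chosen small enough, almost every solution starting in $K^N$ enters $\mathcal T^N$.

*Proof.* While the cells stay in a fixed compact set, their inputs are $O(c)$. In case (a), compactness and continuous dependence bring every cell to $\mathcal T$ in bounded time.

In case (b), choose coordinates $(\xi,\xi')$ near $x^*$ in which the local unstable manifold is $\{\xi'=0\}$. We may take the linear part block diagonal, with symmetric parts at least $\lambda_1I$ and at most $-\lambda_1I$, for some $\lambda_1>0$. Let $U=\{|\xi|\le\delta,\ |\xi'|\le\delta'\}$ with $\delta$ small. Take $\delta'\le\delta$ so small that the face $S=U\cap\{|\xi|=\delta\}$ lies in the basin.

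Under sufficiently small inputs a cell can leave $U$ only through $S$. By compactness it passes from $K$ to $U\cup\mathcal T$, and from $S$ to $\mathcal T$, in bounded time and within a fixed compact set. Thus for small $c$ every cell either enters $\mathcal T$ or stays in $U$ from some time on.

Fix a nonempty set $J$ of cells and an integer $t_0$. Consider two solutions for which, at all $t\ge t_0$, the cells in $J$ stay in $U$ and the others stay in $\mathcal T$. Let $e_1$ be the largest difference of their $\xi$-components. Let $e_2$ be the largest difference of all remaining components, with phases lifted to $\mathbb R$. Since $\partial_\theta R=O(r_0)$,
$$\dot e_1\ge\lambda_1e_1-\varepsilon\max(e_1,e_2),\qquad \dot e_2\le\varepsilon\max(e_1,e_2),\qquad\varepsilon=C(\delta+r_0+c).$$
Choose the parameters so that $\varepsilon<\lambda_1/3$. If $e_1>e_2$ at time $t_0$, this inequality persists and $e_1$ grows exponentially, which is impossible in $U$.

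The states of such solutions at time $t_0$ therefore form a Lipschitz graph over the remaining components, which is a null set. Its preimage under the flow is also null, and there are countably many pairs $(J,t_0)$. ∎

The next lemma is a version of the persistence of attracting invariant manifolds [19]. We prove it because uniformity in $N$ is essential.

**Lemma 4.** For small $c$, the set $\mathcal T^N$ contains an invariant torus $r_j=W_0(\theta_j;\Theta)$ with $\|W_0\|_{C^2}\le Cc$. On this torus the network has the form (7), with
$$F(s;\Theta)=\omega+cZ(s)\Big(\frac1N\sum_kY(\theta_k)-\kappa Y(s)\Big)+E(s;\Theta),\qquad\|E\|_{C^2}\le Cc^2.\tag{13}$$
There is a $C^1$ submersion $\Pi$ from $\mathcal T^N$ to the torus such that the solutions starting at a point and at its image differ by $O(e^{-\lambda t/2})$.

*Proof.* Add a probe cell $j=0$, which obeys (12) but does not contribute to $\bar y$. For now $\Theta$ includes $\theta_0$, and boldface denotes stacked variables.

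The time-$t$ image of $\{\mathbf r=0\}$ is the graph of a smooth function $W^t(\Theta)$ as long as $DW^t$ stays bounded. It satisfies
$$\partial_tW+DW\,\big(\omega\mathbf 1+c\mathbf P(\Theta,W)\big)=\mathbf R(\Theta,W)+c\mathbf Q(\Theta,W).$$
Let $m_k$ be the supremum of $\|D^kW\|$ up to the current time. By (11), $m_0\le Cc$. Differentiate the equation $k\le3$ times in $\Theta$. As long as $m_1,m_2,m_3\le1$, we obtain along solutions
$$\frac d{dt}D^kW=\partial_r\mathbf R\,D^kW+\mathcal E_k,\qquad\|\mathcal E_k\|\le C(c+m_0+\dots+m_{k-1}).$$
Indeed, each remaining term contains either the factor $c$, or a derivative of $W$ of order between $1$ and $k-1$, or is $\partial_\theta^k\mathbf R=O(m_0)$. By (11) and induction, $m_k\le Cc$. For small $c$ the bounds $m_k\le1$ thus persist, and $\|W^t\|_{C^3}\le Cc$ for all $t$.

Along any solution in the tubes, the deviation $\eta=\mathbf r-W^t(\Theta)$ obeys
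$$\dot\eta=M:=(\mathbf R+c\mathbf Q-c\,DW^t\,\mathbf P)\Big|^{(\Theta,\,W^t+\eta)}_{(\Theta,\,W^t)}.\tag{14}$$
By (11), $\|\eta(t)\|\le e^{-2\lambda t}\|\eta(0)\|$ for small $c$. Applied to solutions starting on the graph of $W^s$, this gives $\|W^{t+s}-W^t\|_{C^0}\le Cce^{-2\lambda t}$. Together with the $C^3$ bound, it shows that $W^t$ converges in $C^2$ to a function $W$ with an invariant graph.

The probe does not affect the other cells, and it follows cell $j$ if it starts at the same point. Hence $W_j$ is independent of $\theta_0$ for $j\ge1$, and $W_j=W_0$ when $\theta_0=\theta_j$. Substituting $W$ into the phase equation of the probe, with $s=\theta_0$, gives (13).

Now remove the probe, and use the coordinates $\Theta$ and $\eta=\mathbf r-W(\Theta)$. Then $\dot\Theta=\mathbf F(\Theta)+cG(\Theta,\eta)$, where $\mathbf F$ is the field on the torus and $G=\mathbf P(\Theta,W+\eta)-\mathbf P(\Theta,W)$. The deviation $\eta$ obeys (14) with $W$ in place of $W^t$. We have
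$$\|G\|+\|\partial_\Theta G\|+\|\partial_\Theta M\|\le C\|\eta\|,\qquad\|\partial_\eta G\|\le C,\qquad\partial_\eta M=\partial_r\mathbf R+O(c).$$
The variations of a solution therefore satisfy
$$\tfrac d{dt}\|\delta\Theta\|\le Cc(\|\delta\Theta\|+\|\delta\eta\|),\qquad\tfrac d{dt}\|\delta\eta\|\le-2\lambda\|\delta\eta\|+Ce^{-2\lambda t}\|\delta\Theta\|.$$
For unit initial variations, Gronwall's inequality gives first $\|\delta\Theta\|\le Ce^{Cct}$ and then $\|\delta\eta\|\le Ce^{-3\lambda t/2}$.

Let $\phi_t$ be the flow of $\mathbf F$. By (13), the first two derivatives of $\phi_{\pm t}$ are at most $Ce^{Cct}$. Regard $\Pi_t=\phi_{-t}(\Theta(t))$ as a function of the initial point. Then
$$\partial_t\Pi_t=c\,D\phi_{-t}(\Theta(t))\,G(\Theta(t),\eta(t)),$$
and for small $c$ this has $C^1$ norm at most $Cce^{-\lambda t}$. So $\Pi_t$ converges in $C^1$ to a map $\Pi$ with $\|\partial_\Theta\Pi-I\|\le Cc<1$, which is a submersion. Finally,
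$$\|\Theta(t)-\phi_t(\Pi)\|\le Ce^{Cct}\|\Pi_t-\Pi\|=O(e^{-\lambda t/2}).\qquad∎$$

*Proof of Theorem 2.* The diagonal of the torus is invariant, and $F>0$ on it, so it is a synchronous periodic orbit $\chi_c$. It attracts all synchronous solutions in the tubes. The equation of these solutions does not involve $N$, so neither does the orbit.

*Statement 1.* Preimages of null sets under $C^1$ submersions are null. By Lemmas 3 and 4, it suffices to treat solutions on the torus. The quantity (8) is linear in $F$, and we estimate the contributions of the terms in (13) separately.

The remainder $E$ contributes $O(c^2)$. For the second sum in (8) this follows from (5). For the first sum, recall that the dual of the maximum norm is the sum norm. Therefore
$$\sum_j\sup_s|\partial_{\theta_j}E(s;\Theta)|\le\sum_j|\partial_{\theta_j}E(0;\Theta)|+\int_0^{2\pi}\sum_j|\partial_s\partial_{\theta_j}E|\,ds\le Cc^2.$$

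The main term contributes $cD_1$, where
$$D_1=\frac1N\sum_j(ZY')(\theta_j)+\frac1N\sum_kY(\theta_k)\sum_jB_Z(\theta_j,\theta_{j+1})-\kappa\sum_jB_{ZY}(\theta_j,\theta_{j+1}).$$
By Lemma 1, $D_1$ is bounded and Lipschitz on the convex set $\theta_1<\dots<\theta_N<\theta_1+2\pi$, with constants independent of $N$.

Average $D_1(\Theta+\sigma\mathbf 1)$ over $\sigma\in\mathbb T$. Since $B_\psi$ is linear in $\psi$, commutes with translations and vanishes on constants, the average is
$$H'(0)+\frac1N\sum_k\sum_jB_{H(\theta_k-\cdot)}(\theta_j,\theta_{j+1})\ge H'(0)-[H]=\mu.$$
Over a time interval of length $2\pi/\omega$, a solution differs from a rigid rotation by at most $Cc$. Hence the mean of $D$ over every such interval is at least $c\mu-Cc^2$, which is at least $3c\mu/4$ for small $c$.

By Lemma 2, almost every solution approaches the diagonal as $O(e^{-c\mu t/2})$. Then
$$\dot\theta_1=F(\theta_1;\theta_1\mathbf 1)+O(e^{-c\mu t/2}).$$
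Divide by $F(\theta_1;\theta_1\mathbf 1)$ and integrate to obtain the shift $t_*$ in (10).

*Statement 2.* Along the diagonal, an infinitesimal difference $\Delta$ of two phases obeys $\dot\Delta=\partial_sF\,\Delta$. The time average of $\partial_sF$ is
$$c\langle Z'Y-\kappa(ZY)'\rangle+O(c^2)=-cH'(0)+O(c^2),$$
which is positive for small $c$. ∎

**Remark 1.** The word "almost" cannot be dropped when $K$ contains a neighborhood of the cycle. On the torus, let cells $2,\dots,N$ coincide, and let their initial phase difference with cell $1$ run through $(0,2\pi)$. For $H'(0)>0$, convergence of this difference to $0$ and to $2\pi$ occurs on two disjoint nonempty open sets, which cannot cover the interval.

**Remark 2.** The inputs in Theorem 2 are $O(c)$, so any prescribed amplitude bound can be met. The high-gain argument in [3] aims at the same goal, but requires a bounded $g_0$ with $s\inf_{|v|\le s}g_0'(v)\to\infty$. No such function exists, because $g_0'(s)\ge1/s$ for large $s$ makes $g_0$ unbounded. We use no result of [3].

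## IV. Applications to Goodwin's oscillators

Consider the Goodwin oscillator in the positive orthant,
$$\dot x_1=h(x_n)-f_1(x_1)+u,\qquad\dot x_i=g_{i-1}(x_{i-1})-f_i(x_i),\quad i=2,\dots,n,\tag{15}$$
where $n\ge3$, all functions are smooth, $f_i',g_i'>0$ and $h'<0$. Michaelis–Menten kinetics is allowed. We call the model *classical* if $f_i(x)=\alpha_ix$ and $g_i(x)=\beta_ix$.

Each cell releases a transmitter through $m\ge1$ first-order steps of rate $a>0$:
$$\dot v_1=a(x_1-v_1),\qquad\dot v_i=a(v_{i-1}-v_i),\quad i=2,\dots,m,\qquad y=v_m.\tag{16}$$
The cascade does not act on its own free cell. Hence Assumptions 1 and 2 pass from (15) to (15), (16), with $K$ multiplied by any compact set of transmitter states. The function $Z$ is unchanged.

Let $X(\theta)$ be the waveform of $x_1$ on the cycle, and put $\nu_k=\overline{\hat Z_k}\hat X_k$. Then
$$\hat H_k=\nu_k(1+ik\omega/a)^{-m}.\tag{17}$$
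Since $H'(0)=-2\sum_{k\ge1}k\operatorname{Im}\hat H_k$ and $[H]\le4\sum_{k\ge2}(k^2-1)|\hat H_k|$, both $H'(0)$ and $\mu$ differ from $-2\operatorname{Im}\hat H_1$ by at most
$$2\sum_{k\ge2}(2k^2+k-2)|\hat H_k|.\tag{18}$$

We need the fundamental coefficient $\nu_1$ to be nonzero. In the classical model this is automatic.

**Lemma 5.** For a classical Goodwin model, every cycle satisfying Assumption 1 has $\nu_1\ne0$.

*Proof.* We use the following result of Mallet-Paret and Smith [20]. Consider
$$\dot\xi_i=-p_i(t)\xi_i+q_i(t)\xi_{i-1},\quad i=1,\dots,n,\qquad\xi_0=-\xi_n,\quad\xi_{n+1}=-\xi_1,$$
with continuous coefficients and $q_i>0$. Along a nonzero solution, the number $V\ge1$ of sign changes in $\xi_0,\dots,\xi_n$ is defined outside a discrete set of times and does not increase. It drops strictly whenever $\xi_i=0$ and $\xi_{i-1}\xi_{i+1}\ge0$ for some $i$.

Consequently, a nonzero periodic solution has constant $V$, and its components have only simple zeros. If $V=1$, it runs in a fixed cyclic order through the $2n$ orthants with $V=1$, the sign change moving from $i$ to $i+1$.

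Let $x(t)$ be the cycle. The result applies to the variational equation, solved by $\dot x$, and to the differences $x(t+s)-x(t)$. After reversing time and the order of indices, it also applies to the adjoint equation
$$(\alpha_i-\tfrac d{dt})\zeta_i=\beta_i\zeta_{i+1}\quad(i<n),\qquad(\alpha_n-\tfrac d{dt})\zeta_n=h'(x_n)\zeta_1.\tag{19}$$
This equation is solved by $\zeta=\nabla\vartheta(x(t))$, and $Z=\zeta_1$.

Both $\dot x$ and $\zeta$ have $V=1$. Indeed, solutions starting in the open positive orthant keep $V=1$. The multiplier $1$ is simple and dominant, so one of them converges to a nonzero multiple of the periodic solution.

The simplicity of zeros of the differences and of $\dot x_1$ shows that $(x_1,\dot x_1)$ traces a simple regular closed curve. Its tangent $(\dot x_1,\ddot x_1)$ always crosses the vertical clockwise. By the turning tangent theorem, $\dot x_1$ has exactly two zeros per period. So $\dot x$ makes one tour of the $2n$ orthants per period.

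The vector $\zeta$ tours the same orthants in the same direction. It is never in the orthant opposite to that of $\dot x$, because $\zeta\cdot\dot x=\omega>0$. Hence it also makes exactly one tour. Thus $X'$ and $Z$ each change sign exactly twice on $\mathbb T$.

If a continuous function $\psi$ is positive on an arc $(\theta_*-\delta,\theta_*+\delta)$ and negative outside its closure, then $\langle\psi\,(\cos(\cdot-\theta_*)-\cos\delta)\rangle>0$. Therefore
$$\hat\psi_1=0\ \Longrightarrow\ \langle\psi\rangle\cos\delta<0.\tag{20}$$
Since $\langle X'\rangle=0$, it follows that $\hat X_1\ne0$.

The function $\tilde Z=-h'(x_n)Z$ has the same sign as $Z$, and (19) gives
$$\prod_{i=1}^n(\alpha_i-\omega\partial_\theta)\,Z=-\beta_1\cdots\beta_{n-1}\tilde Z.$$
If $\hat Z_1=0$, the first harmonic of $\tilde Z$ vanishes too. By (20), $\langle Z\rangle$ and $\langle\tilde Z\rangle$ then have the same nonzero sign. Averaging the last equation shows that their signs are opposite, a contradiction. ∎

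**Theorem 3.** Let (15) satisfy Assumptions 1 and 2. Suppose that the model is classical or, more generally, that $\nu_1\ne0$. Fix any $a>0$, and put
$$s_m=\sin\big(m\arctan(\omega/a)-\arg\nu_1\big).$$
There are $C>0$ and $\sigma\in(0,1)$ with the following properties.

1. If $s_m>C\sigma^m$, then $\mu>0$. Thus the cells (15), (16) synchronize in the sense of (10), from almost every initial condition in $K^N$ and for all $N$, under every sufficiently weak protocol (2).
2. If $s_m<-C\sigma^m$, the synchronous solution is unstable for small $c$.

Each case occurs for infinitely many $m$.

*Proof.* Let $\sigma=|1+i\omega/a|/|1+2i\omega/a|<1$. By (17), $|\hat H_k/\hat H_1|\le\sigma^m|\nu_k/\nu_1|$ for $k\ge2$, and $-\operatorname{Im}\hat H_1=|\hat H_1|s_m$. Smoothness gives $\sum k^2|\nu_k|<\infty$. By (18), both $\mu$ and $H'(0)$ equal $2|\hat H_1|(s_m+O(\sigma^m))$, and Theorem 2 applies.

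The argument of the sine advances by a fixed step smaller than $\pi/2$. Hence each of the inequalities $s_m\ge1/\sqrt2$ and $s_m\le-1/\sqrt2$ holds infinitely often. ∎

For long cascades, the phase lag of the transmitter thus decides between almost global synchronization and instability, outside an exponentially thin borderline. A similar dichotomy holds near the onset of oscillations, for any kinetics and any output.

**Lemma 6.** Let the cell (1) depend smoothly on a parameter and undergo a nondegenerate supercritical Hopf bifurcation. Suppose the critical eigenvalues are $\pm i\omega$, the others have negative real parts, and the normal form is $\dot w=i\omega w+\ell|w|^2w+\cdots$ with $\operatorname{Re}\ell<0$. Let $\beta$ be the residue at $i\omega$ of the linearized transfer function from $u$ to $y$. As the cycle shrinks, both $H'(0)$ and $\mu$ tend to
$$\operatorname{Re}\beta+\varsigma\operatorname{Im}\beta,\qquad\varsigma=\operatorname{Im}\ell/\operatorname{Re}\ell.\tag{21}$$

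*Proof.* This is the standard phase reduction near a Hopf point [9], [21]. Let $\varepsilon$ be the amplitude of the cycle, and write $w=\varepsilon e^{\varrho+i\varphi}$ on the center manifold. Then, in $C^1$ near $\varrho=0$,
$$\dot\varrho+i\dot\varphi=i\omega_\varepsilon+\varepsilon^2\ell(e^{2\varrho}-1)+O(\varepsilon^3).$$
The monodromy matrix in the coordinates $(\varrho,\varphi)$ is
$$I+\frac{4\pi\varepsilon^2}\omega\begin{pmatrix}\operatorname{Re}\ell&0\\ \operatorname{Im}\ell&0\end{pmatrix}+O(\varepsilon^3).$$
The gradient of the phase is its normalized left eigenvector for the multiplier $1$, and so tends to $(-\varsigma,1)$. The gradient also annihilates the strongly stable Floquet subspace, which tends to the stable subspace of the equilibrium.

Let $b_w$ be the $w$-component of $b$, and let $2\operatorname{Re}(g_ww)$ be the linear part of the output, so that $\beta=b_wg_w$. Then
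$$\varepsilon Z\to\operatorname{Im}(b_we^{-i\theta})-\varsigma\operatorname{Re}(b_we^{-i\theta})\quad\text{uniformly},$$
$$\varepsilon^{-1}(Y-\langle Y\rangle)\to2\operatorname{Re}(g_we^{i\theta})\quad\text{in }C^2.$$
So $H-\langle H\rangle$ tends in $C^2$ to $\operatorname{Im}(\beta e^{i\theta})-\varsigma\operatorname{Re}(\beta e^{i\theta})$. This limit has zero seminorm, and its slope at zero is (21). ∎

## V. Example: three-stage clocks with a one-step transmitter

Consider the following version of the model in [4], with linear degradation and equal rates in the feedback loop:
$$\dot x_1=\frac\alpha{1+x_3^p}-x_1+u,\qquad\dot x_2=x_1-x_2,\qquad\dot x_3=x_2-x_3,\qquad\dot y=a(x_1-y).\tag{22}$$
The cells are coupled by (2), for instance by the mean-field law $u^j=c\bar y/(1+c\bar y)$. For $p>8$, the equilibrium of the free cell loses stability at
$$\alpha_p=\frac p{p-8}\Big(\frac8{p-8}\Big)^{1/p}.$$
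With $q=p-17$, put
$$a_*(p)=3+\frac{64q^2}{25q^2+1071q+9072}.$$

**Theorem 4.**

1. Let $p>8$. Then $3\le a_*(p)<7$. Fix $a\ne a_*(p)$, and let $\alpha>\alpha_p$ be sufficiently close to $\alpha_p$. The bifurcating cycle satisfies Assumption 1. It has $\mu>0$ if $a>a_*(p)$, and $H'(0)<0$ if $a<a_*(p)$.
2. Let $\alpha=2$ and $a\ge7$. For all sufficiently large $p$, the cell has a cycle satisfying Assumption 1 with $\mu>0$.

Whenever $\mu>0$, statement 1 of Theorem 2 holds for every compact subset $K$ of the basin of that cycle.

*Proof.* *Statement 1.* Let $x^*$ be the equilibrium value of $x_3$. The loop gain $px^{*p}/(1+x^{*p})$ has a positive derivative in $\alpha$ and equals $8$ at $\alpha_p$. At this point $\xi=x_3/x^*-1$ obeys
$$\mathcal P(\tfrac d{dt})\xi=h_2\xi^2+h_3\xi^3+\cdots,\qquad\mathcal P(s)=(s+1)^3+8.$$
The roots of $\mathcal P$ are $\pm i\sqrt3$ and $-3$. Expanding the Hill function gives $h_2=-4q$ and $3h_3=576+68q-4q^2$. The normal form coefficient [21] is
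$$\ell=\frac{3h_3+h_2^2\big(4/\mathcal P(0)+2/\mathcal P(2i\sqrt3)\big)}{\mathcal P'(i\sqrt3)}=\frac{576+68q+(492+64\sqrt3\,i)\,q^2/189}{-6+6\sqrt3\,i}.$$
Consequently,
$$\operatorname{Re}\ell=-\frac{25q^2+1071q+9072}{378},\qquad\sqrt3\,\varsigma=a_*(p).$$
The polynomials $25q^2+1071q+9072$ and $q^2+119q+1008$ are positive at $q=-9$ and increase for $q>-9$. The first fact gives $\operatorname{Re}\ell<0$ and $a_*\ge3$. The second is equivalent to $a_*<7$.

The transfer function is $a(s+1)^2/((s+a)\mathcal P(s))$, with residue $\beta=a/(3(a+i\sqrt3))$. The limit (21) therefore equals
$$\frac{a\,(a-a_*(p))}{3(a^2+3)},$$
and Lemma 6 proves the claim.

*Statement 2.* As $p\to\infty$, the repression becomes the relay $1-\operatorname{sign}(x_3-1)$. The relay system was studied by Hastings [22], and we compute what we need directly. While $x_3>1$, the solution starting at $(A_1,A_2,1)$ is
$$x_1=A_1e^{-t},\qquad x_2=(A_2+A_1t)e^{-t},\qquad x_3=(1+A_2t+A_1t^2/2)e^{-t}.$$
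The symmetry conditions $x_i(T)=2-x_i(0)$ reduce to
$$A_1=\frac2{1+e^{-T}},\qquad A_2=A_1\Big(1-\frac T{1+e^T}\Big),\qquad\sinh T=T+\frac{T^2}2\tanh\frac T2.$$
The last equation has a root $T\in(1.8,1.9)$. For this root, $1.716<A_1<1.740$ and $1.277<A_2<1.310$.

The crossings at $0$ and $T$ are transversal, with slopes $\pm(A_2-1)$. There is no zero of $x_3-1$ between them, since $e^t(x_3-1)$ has at most three zeros counted with multiplicity. We obtain a symmetric cycle with $\omega=\pi/T\in(1.653,1.746)$.

The half-period map on the plane $x_3=1$, composed with the symmetry $x\mapsto2-x$, has the Jacobian
$$-e^{-T}\begin{pmatrix}1&0\\T&1\end{pmatrix}+\frac{e^{-T}}{A_2-1}\begin{pmatrix}2-A_1\\A_1-A_2\end{pmatrix}\begin{pmatrix}T^2/2&T\end{pmatrix}.$$
By the bounds above, all its entries lie in $(0,1/3)$. The cycle is thus exponentially stable.

For finite $p$, the slope $h'$ has $L^1$ norm $2$ and concentrates at $x_3=1$. In the variational equation it multiplies a nilpotent matrix. Taking $x_3$ as the independent variable near the transversal crossings, we see that solutions and their variations converge to those of the relay system. In particular, the return map to a section away from $x_3=1$ converges in $C^1$.

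Hence for large $p$ there is a nearby cycle satisfying Assumption 1. Its $Z$ converges uniformly, since only $\zeta_3$ jumps in the limit of (19). Its $Y$ converges in $L^1$ together with two derivatives. So $H$ converges in $C^2$, and it suffices to prove $\mu>0$ for the relay.

By symmetry, $Z(\theta+\pi)=-Z(\theta)$. Therefore $(1-\omega\partial_\theta)^3Z$ and $(1+\omega\partial_\theta)X'$ are real multiples of $\sum_l(-1)^l\delta(\theta-l\pi)$, where $\delta$ is the Dirac measure. It follows that $\hat H_k=0$ for even $k\neq0$, while for odd $k$
$$ik\hat H_k=\frac{-\Lambda}{(1+ik\omega)^4(1+ik\omega/a)},$$
with a real constant $\Lambda$ independent of $a$.

Put $\varphi=4\arctan\omega+\arctan(\omega/a)-\pi$. For $7\le a\le\infty$ we have $0<\varphi<5\pi/12$, so $\cos\varphi>0.25$. The first harmonic contributes $2|\hat H_1|\operatorname{sign}\Lambda\,\cos\varphi$ to $H'(0)$. The ratio of (18) to $2|\hat H_1|$ is at most
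$$\sum_{k=3,5,\dots}\Big(2k+1-\frac2k\Big)\Big(\frac{1+\omega^2}{1+k^2\omega^2}\Big)^2<0.136+0.031+0.028<0.2.$$
The three numbers bound the terms $k=3$, $k=5$ and $k\ge7$. Thus $H'(0)$ has the sign of $\Lambda$, and $\mu>0$ if $\Lambda>0$.

To find this sign, integrate by parts in (19). This shows that $\langle\zeta_i\chi_i'\rangle$ is the same for $i=1,2,3$. The three averages add up to $1$, so $H'(0)=1/3$ when $a=\infty$; an equivalent identity appears in [8]. Hence $\Lambda>0$. ∎

## VI. Concluding remarks

A single inequality, computed from one uncoupled cell, guarantees that a population of identical cells synchronizes from almost all initial states in $K^N$ under weak mean-field coupling. The admissible gain does not shrink as the population grows. The same inequality covers the small-gain saturated diffusive protocol on a complete graph. For every exponentially stable cycle of the classical Goodwin model, it can be met by choosing the length of the transmitter cascade.

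The bound $c_0$ has not been computed explicitly, and the time needed to synchronize is not claimed to be uniform in $N$. When $0\le H'(0)\le[H]$, the criterion gives no answer. Heterogeneous cells and nearest-neighbor coupling also remain open. In both cases the phases are no longer moved by a common vector field, so their cyclic order, on which the density is built, need not be preserved.
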